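\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{remark}{Remark}[section]
\newenvironment{Proof}{\par\noindent{\bf Proof:}}{\hfill$\Box$\par\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ph}{\varphi}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\title{Duality at fixed controller order for overshoot and related tracking measures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
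Wenczel and Hill expressed the least overshoot available from all rational stabilising controllers as the value of a dual problem. We construct a dual that accounts for controller order. The setting is a scalar continuous-time plant and a trackable reference with rational transform and at most polynomial growth. The least overshoot, positive error or (for a nonnegative reference) undershoot at order $n$ is bounded above and below by an explicit semi-infinite linear program. The two bounds differ by a constant factor in the order and a term $O(\ee^{-\sqrt n})$. Poles and zeros may be repeated or imaginary. We deduce convergence rates that depend on the arithmetic of the pole/zero locations, with step-input examples attaining the exponents. In particular, there are plants of order six whose overshoot limit is approached more slowly, along a subsequence, than any prescribed rate. For maximum amplitude and fluctuation, the loss at order $n$ is always $O(n^{-2})$.
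\end{abstract}

\section{Introduction}

This paper concerns the tracking performance that a controller of prescribed order can deliver, for a fixed input, in a continuous-time {\scriptsize SISO} feedback loop. A limit of performance is an infimum $J$ over controllers of all orders. To use it as a benchmark one needs to know how far it lies below the best value $J_n$ at order $n$. The controllers of order at most $n$ do not generate a convex set of error signals, so the usual duality arguments do not apply to $J_n$.

The theory of $J$ is well developed. Minimisation of the peak response to a fixed input goes back to Dahleh and Pearson \cite{DP}, and rational suboptimal controllers were constructed by Wang and Sznaier \cite{WS}, among others. Overshoot, undershoot and fluctuation were treated by conjugate duality in \cite{HEHW} for discrete time. Our starting point is the continuous-time theory of Wenczel and Hill \cite{WH}, who also describe the contributions of Miller and of Yoon. They assume that the right-half-plane poles and zeros are simple, distinct and off the imaginary axis. They identify $J$ with a maximum over a finite-dimensional space of exponential sums, subject to a sign constraint in the case of overshoot or undershoot \cite[Proposition 3.3 and Section 4.2]{WH}. They then show that oscillatory poles and zeros to the left of the least positive real one, $\gamma$, have no effect on these two limits \cite[Theorem 4.5]{WH}. Rational controllers enter through a density argument, which carries no information on order.

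Controller order has been considered for neighbouring problems. Darbha \cite{Darbha} characterised the plants that admit a monotone step response under a two-parameter controller, and Taghavian \cite{Tag} studies the order needed for this. Design methods under time-domain constraints are given in \cite{Aan}. Battagliola and Peralta \cite{BP} construct nonnegative exponential sums of order $n$ with relative width $O(1/n)$, which is also the scale of the pulses used below. We know of no earlier two-sided estimate of $J_n-J$ for the problems of \cite{WH}.

Our main result, Theorem~\ref{thm:main}, shows that one change to the dual of \cite{WH} accounts for the order. Divide the time interval $(0,n]$ into cells whose endpoints have ratio $1+1/n$. Instead of requiring the dual function to be nonnegative everywhere, require only that its integral over each cell be nonnegative. If $D_n$ is the resulting value, then for overshoot, undershoot and positive error
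\[
D_{Kn}\le J_n,\qquad J_{Kn}\le D_n+K\ee^{-\sqrt n}\qquad(n\ge K),
\]
where $K$ depends on the plant and the reference. We assume that the reference has a rational transform, grows at most polynomially, can be tracked, and is nonnegative in the case of undershoot. Letting $n\to\infty$ recovers both results of \cite{WH} just quoted, for these three measures, without their restrictions on poles and zeros.

The new dual shows that the poles and zeros on the line $\re s=\gamma$ can make high order essential. If $\gamma$ is alone on that line, then $J_n-J$ is $O(n^{-2})$ when $\gamma$ is simple and $O(n^{-1})$ when it is repeated. Suppose instead that the points on the line are simple and that their frequencies have rank $r\ge1$ over the rationals. The bound is then $O((\log n/n)^2)$ for $r=1$. For $r\ge2$ it is $O(n^{-2/r+\eps})$ under a Diophantine condition, which holds whenever the data have algebraic coefficients. Step-input examples show that these bounds are best possible, up to the $\eps$, and that no rate holds without an arithmetic condition. Maximum amplitude and fluctuation behave differently: for them we prove the bound $O(n^{-2})$ in all cases, and show that it too is best possible.

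\section{Mathematical Preliminaries}

\subsection{basic notation}

Put $\R_+=[0,\infty)$ and $\la u,\ph\ra=\int_0^\infty u\ph\,dt$. A hat denotes the Laplace transform, and $\cS$ is the ring of proper stable real-rational functions. An {\em exponential polynomial\/} is a real function on $\R_+$ with strictly proper rational transform. The poles of the transform are its {\em exponents\/}, and their number, with multiplicity, is its {\em order\/}. Order is subadditive under sums and submultiplicative under products. We write $\cE_n$ for the exponential polynomials of order at most $n$ that tend to zero. The letters $c,C$ denote positive constants, which may change from line to line and never depend on the order. The relation $a_n\asymp b_n$ means $cb_n\le a_n\le Cb_n$ for large $n$.

\subsection{inequalities for exponential polynomials}

We use two known inequalities. The first is Bernstein's inequality for rational functions \cite{LMR,BE96}, carried from the circle to the imaginary axis. The second is from \cite{BE00}; see also \cite[Lemma 12.5]{Erd}. It extends to repeated exponents by taking limits.

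\begin{prop}\label{prop:known}
{\rm(a)} If $R$ is proper and rational, with poles $-a_1,\dots,-a_N$ in the open left half-plane, then
\[
|R'(i\omega)|\le\tau(\omega)\sup_{y\in\R}|R(iy)|,\qquad
\tau(\omega):=\sum_{j=1}^N\frac{2\re a_j}{|i\omega+a_j|^2}.
\]
{\rm(b)} If $F$ has order at most $N$ and $0<\delta\le t$, then $F(t)^2\le (N/\delta)\int_{t-\delta}^{t+\delta}F^2$.
\end{prop}

Our lower bound rests on the next inequality, proved in Appendix A. It limits both how late and how narrow the pulses in a signal of order $N$ can be, however many pulses there are. The limit on lateness alone is akin to the infinite-finite range inequality of \cite[Theorem 3.1]{Erd}.

\begin{lem}\label{lem:key}
Let $\rho>0$. If $F$ has order at most $N$ and its exponents satisfy $\re s\le-\rho$, then
\[
\sum_{j=0}^\infty\ \max_{j\le t\le j+1}t|F(t)|\le C_\rho N\|F\|_1 .
\]
\end{lem}

The upper bound needs a narrow pulse, a variant of the fast decreasing polynomials of \cite{IT}, and a standard local estimate. Both are proved in Appendix B.

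\begin{lem}\label{lem:pulse}
For each integer $N\ge2$ there is a function $\kappa_N(\xi)$, a linear combination of $2^{-j\xi}$ with $N\le j\le6N$, such that
\[
0\le\kappa_N(\xi)\le\min\bigl\{4^N2^{-N\xi},\ C\ee^{-c\sqrt{N|\xi-1|}}\bigr\}\qquad(\xi\ge0)
\]
and $\kappa_N(\xi)\ge1/4$ for $|\xi-1|\le1/(2N)$. The constants are absolute.
\end{lem}

\begin{lem}\label{lem:local}
Let $\psi$ solve a fixed homogeneous linear differential equation of order $d$ with constant coefficients, whose characteristic roots have real parts in $[-\Lambda,0]$. Let $I$ be a closed interval with $0<|I|\le1$, let $t\in I$, and put $M=\max_I|\psi|$. Then $M|I|\le C\int_I|\psi|$. Moreover, for all $s$, with $u=|s-t|/|I|$,
\[
|\psi(s)|+|I|\,|\psi'(s)|\le CM(1+u)^d\,\ee^{\Lambda(t-s)_+}.
\]
The constant depends only on the equation.
\end{lem}

\section{Problem Formulation}

\subsection{primal feasible set}\label{sec:feasible}

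We use the one-degree-of-freedom loop of \cite{WH}. The plant $P\ne0$ is scalar, proper and real-rational. The reference $w\ne0$ is an exponential polynomial with exponents in $\re s\le0$. The error $e$ satisfies $\hat e=S\hat w$, where $S$ is the sensitivity function. A controller is {\em admissible\/} if it is proper, real-rational and internally stabilising, and $e(t)\to0$. Its order is its McMillan degree. We assume throughout that an admissible controller exists, and denote its error by $e_0$ and its sensitivity by $S_0$.

Let $P=X/Y$ be a coprime factorisation over $\cS$, and put $H=\hat wXY$. Let $Z$ be the set of zeros of $H$ in $\re s>0$, counted with multiplicity. It consists of the poles and zeros of $P$ and the zeros of $\hat w$ in that half-plane. Let $\cU$ be the space of real linear combinations of the real and imaginary parts of
\[
t^j\ee^{-\lambda t}\qquad(\lambda\in Z,\ \ 0\le j<\text{multiplicity of }\lambda),
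\]
and let $d=\dim\cU$. We call a signal $e$ {\em feasible\/} if
\begin{equation}\label{eq:feas}
\la e,\ph\ra=\la e_0,\ph\ra\qquad\text{for all }\ph\in\cU .
\end{equation}
Every admissible error is feasible. The right side of \eqref{eq:feas} is determined by the conditions $S_0=1$ at the zeros of $P$ and $S_0=0$ at its poles, with multiplicity. In the setting of \cite{WH} it is $\la\operatorname{Proj}_U\ph,w\ra$.

Let $\gamma$ be the least real point of $Z$, with $\gamma=\infty$ if there is none. Separating the points with $\re\lambda<\gamma$ from the others gives decompositions $\cU=\cU_<\oplus\cU_\ge$ and $\ph=\ph_<+\ph_\ge$.

\subsection{primal performance objectives}

Since $e(t)\to0$, we have $\inf e\le0\le\sup e$. Overshoot, positive error and undershoot, the {\em one-sided\/} measures, are
\[
f_{os}(e)=-\inf e,\qquad f_{pos}(e)=\sup e,\qquad f_{us}(e)=\sup\,(e-w)_+ .
\]
For undershoot we assume $w\ge0$, as in \cite{WH}. Maximum amplitude and fluctuation are
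\[
f_{ma}(e)=\max(\sup e,-\inf e),\qquad f_{fl}(e)=\tfrac12(\sup e-\inf e).
\]
Given one of these measures $f$, let $J_n$ be the infimum of $f(e)$ over admissible controllers of order at most $n$. Let $J=\lim J_n$.

Let $\nu\ge1$ be the order of the zero of $H$ at infinity. If $\nu\ge2$, every admissible error has $e(0)=w(0)$, and we put $\alpha=w(0)$. If $\nu=1$ we put $\alpha=0$. Define $\tilde f$ by replacing $\sup e$ with $\max(\alpha,\sup e)$ and $\inf e$ with $\min(\alpha,\inf e)$, and put $\tilde f_{us}=f_{us}$. Let
\[
\tilde J_n=\inf\{\tilde f(e)\mid e\in\cE_n\text{ feasible}\}.
\]
The following lemma, proved in Appendix C, disposes of all interpolation conditions on the imaginary axis and at infinity.

\begin{lem}\label{lem:reduce}
For each of the five measures there is an integer $n_0$ such that $\tilde J_{n+n_0}\le J_n$ and $J_{n+n_0}\le\tilde J_n$ for all $n$.
\end{lem}

\subsection{statement of duality at fixed order}

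The one-sided measures are treated together, using the following data.
\[
\begin{array}{l|ccc}
 &\sigma&v&L_0\\ \hline
\text{overshoot}&+1&0&\max(0,-\alpha)\\
\text{positive error}&-1&0&\max(0,\alpha)\\
\text{undershoot}&-1&w&0
\end{array}
\]
In each case
\begin{equation}\label{eq:level}
\tilde f(e)\le L\quad\Longleftrightarrow\quad L\ge L_0\ \text{ and }\ L+v+\sigma e\ge0\text{ on }\R_+ .
\end{equation}
Define $b_L(\ph)=\la L+v+\sigma e_0,\ph\ra$ for $\ph\in\cU$.

For an integer $n\ge1$ put $t_k=n(1+1/n)^{-k}$, $k=0,1,\dots$. The intervals $[t_{k+1},t_k]$ are called {\em $n$-cells\/}. They cover $(0,n]$, and if $t$ lies in the $n$-cell $I$, then
\begin{equation}\label{eq:cell}
t/(n+1)\le|I|\le t/n\le1 .
\end{equation}
Introduce the cones
\[
\cG_n=\Bigl\{\ph\in\cU_\ge\Bigm|\int_I\ph\ge0\text{ for every $n$-cell }I\Bigr\},\qquad
\cG_\infty=\{\ph\in\cU_\ge\mid\ph\ge0\}.
\]
For $1\le n\le\infty$ the dual value is
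\[
D_n=\max\Bigl\{L_0,\ \sup\{-b_0(\ph)\mid\ph\in\cG_n,\ \la1,\ph\ra=1\}\Bigr\},
\]
where $\sup\emptyset=-\infty$. The supremum is a linear program in at most $d$ variables.

\begin{thm}\label{thm:main}
Let $P$ and $w$ be as in Section~\ref{sec:feasible}, and let $f$ be overshoot, positive error, or undershoot with $w\ge0$. For every sufficiently large integer $K$, depending on $P$ and $w$, and all $n\ge K$,
\[
D_{Kn}\le J_n\qquad\text{and}\qquad J_{Kn}\le D_n+K\ee^{-\sqrt n}.
\]
Moreover $J=D_\infty=\lim D_n$. If $\gamma=\infty$, then $J_n=L_0$ for all large $n$.
\end{thm}

The dual involves no point to the left of $\gamma$. Combining the two inequalities therefore gives a fixed-order form of \cite[Theorem 4.5]{WH}.

\begin{cor}
Fix $w$ and a one-sided measure. Let $P$ and $P^*$ satisfy the hypotheses of Theorem~\ref{thm:main}, with the same $\gamma$, the same $L_0$, and the same poles and zeros in $\re s\ge\gamma$, counted with multiplicity. Then for some $K$ and all $n\ge K$,
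\[
J_{K^2n}(P)\le J_n(P^*)+K\ee^{-\sqrt n}.
\]
\end{cor}

\begin{remark}\rm
By Lemma~\ref{lem:left} below, every nonnegative member of $\cU$ lies in $\cU_\ge$. Thus $D_\infty$ is the dual of \cite{WH}, up to the sign convention and the term $L_0$. This term is missing from \cite[Lemma 4.3]{WH}, and it is needed. For $P=1/(s+1)$ and a step we have $\cU=\{0\}$, yet $e(0)=1$ forces $f_{pos}\ge1$.
\end{remark}

\section{Dual Formulation}

We prove Theorem~\ref{thm:main} by comparing $\cG_n$ with the cones
\[
\cC_N=\{\ph\in\cU\mid\la g,\ph\ra\ge0\text{ for all nonnegative }g\in\cE_N\},
\]
and then draw its consequences.

\subsection{The Lower Bound}

\begin{prop}\label{prop:lower}
There is a constant $K_0$ with the following property. Let $g\ge0$ have order at most $N$ and exponents in $\re s\le0$. If $m\ge K_0N$ and $\ph\in\cG_m$, then $\la g,\ph\ra\ge\frac12\la g,|\ph|\ra$.
\end{prop}

\begin{Proof}
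We may assume $\ph\ne0$, so that $\gamma<\infty$. The product $F=g\ph$ has order at most $dN$ and exponents in $\re s\le-\gamma$. Put $M_j=\max_{[j,j+1]}t|F(t)|$.

Call an $m$-cell {\em bad\/} if $\ph$ is negative somewhere on it. Since $\ph$ has nonnegative integral over the cell, it then has a zero in the interior. Now $\ph$ solves a fixed linear equation of order $d$, so it has fewer than $d$ zeros in any interval of some fixed small length. Hence at most $C$ bad cells meet any interval $(j,j+1)$.

For any cell $I$ we have $\int_{I\cap[j,j+1]}|F|\le M_j\int_Idt/t\le M_j/m$. For $j\ge m$ we have $\int_j^{j+1}|F|\le M_j/m$. By Lemma~\ref{lem:key},
\[
\int_{\{\ph<0\}}|F|\le\frac Cm\sum_{j\ge0}M_j\le\frac{CN}{m}\|F\|_1 .
\]
This is at most $\frac14\|F\|_1$ when $K_0$ is large, and then $\int F\ge\frac12\|F\|_1$.
\end{Proof}

Taking $g=1$ shows that, for large $n$,
\begin{equation}\label{eq:norm}
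\|\ph\|_1\le2\la1,\ph\ra\qquad(\ph\in\cG_n).
\end{equation}
Consequently $D_n$ is bounded for large $n$, and
\begin{equation}\label{eq:least}
D_n\text{ is the least }L\ge L_0\text{ such that }b_L\ge0\text{ on }\cG_n .
\end{equation}
Statement \eqref{eq:least} also holds for $n=\infty$. Since $\cG_\infty\subseteq\cG_n$, we have $D_n\ge D_\infty$. By \eqref{eq:norm}, a sequence $\ph_n\in\cG_n$ with $\la1,\ph_n\ra=1$ is bounded. Its limit points are nonnegative, because the cell containing a fixed $t>0$ shrinks to $t$. Hence $D_n\to D_\infty$.

Now let $e\in\cE_{n+n_0}$ be feasible and put $L=\tilde f(e)$. The function $g=L+v+\sigma e$ is nonnegative and has order at most $n+C$. For large $K$, Proposition~\ref{prop:lower} gives $b_L(\ph)=\la g,\ph\ra\ge0$ on $\cG_{Kn}$, so $L\ge D_{Kn}$. By Lemma~\ref{lem:reduce}, $J_n\ge\tilde J_{n+n_0}\ge D_{Kn}$. This is the first inequality of Theorem~\ref{thm:main}.

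\subsection{The Upper Bound}

We begin with a quantitative replacement for \cite[Lemma 4.4]{WH}. It uses Poincar\'e's observation \cite{Poin} that a real polynomial without positive roots divides a polynomial with nonnegative coefficients.

\begin{lem}\label{lem:left}
If $\ph\in\cC_N$, then $\|\ph_<\|_\infty\le C\ee^{-cN}\|\ph\|_1$. If $\gamma=\infty$, then $\cC_N=\{0\}$ for large $N$.
\end{lem}

\begin{Proof}
Let $\|\ph\|_1=1$, and call $\lambda\in Z$ a {\em left point\/} if $\re\lambda<\gamma$. Left points are nonreal, and we may assume that there are some. For $a>0$ put
\[
m_k(\ph)=\la a^{k+1}t^k\ee^{-at}/k!,\ \ph\ra,\qquad x_\lambda=a/(a+\lambda).
\]
Then $m_k(\ph)\ge0$ for $k<N$. The function $t^j\ee^{-\lambda t}$ is mapped to $x_\lambda^k$ times a polynomial in $k$ of degree $j$. Thus $\cU_<$ is mapped isomorphically onto the real solutions of the recurrence whose roots are the $x_\lambda$ of the left points, with multiplicity.

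If $x$ is nonreal, then $\re x^j\le0$ for some $j\ge1$. The polynomial $z^{2j}-2\re(x^j)z^j+|x|^{2j}$ vanishes at $x$ and has nonnegative coefficients. A product of such factors gives $\pi_0>0$ and $\pi_1,\dots,\pi_p\ge0$ with $\sum_j\pi_jm_{k+j}(\ph_<)=0$ for all $k$. Hence
\begin{equation}\label{eq:poin}
0\le\pi_0m_k(\ph)\le\sum_j\pi_jm_{k+j}(\ph)=\sum_j\pi_jm_{k+j}(\ph_\ge)\qquad(k<N-p).
\end{equation}
If $\gamma=\infty$ the right side is zero, which forces $\ph=0$ once $N\ge p+d$.

Otherwise take $a$ so large that $|a+\lambda|<a+\gamma$ at every left point. Choose $r_1,r_2$ with $x_\gamma<r_1<r_2<|x_\lambda|$ at every left point. At the other points $|x_\lambda|\le x_\gamma$, so $|m_k(\ph_\ge)|\le Cr_1^k$. By \eqref{eq:poin}, $|m_k(\ph_<)|\le Cr_1^k$ for $k<N-p$. Running the recurrence backwards from the last $d$ of these indices gives $\|\ph_<\|_\infty\le C(r_1/r_2)^N$.
\end{Proof}

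\begin{prop}\label{prop:upper}
Let $\gamma<\infty$. There is an integer $K_2$ such that, for large $n$, every $\ph\in\cC_{K_2n}$ with $\|\ph\|_1=1$ satisfies
\[
\ph_\ge+\ee^{-\sqrt n}\,\ee^{-\gamma t}\in\cG_n .
\]
\end{prop}

\begin{Proof}
Suppose this function has negative integral over an $n$-cell $I$. We shall find a nonnegative pulse $g\in\cE_{K_2n}$ with $\la g,\ph\ra<0$.

Put $\psi(s)=\ee^{\gamma s}\ph_\ge(s)$ and $M=\max_I|\psi|$. Let $t$ be a point where $\psi$ attains its minimum on $I$. Then $M\ge\ee^{-\sqrt n}$ and $\int_I\psi(s)\ee^{-\gamma s}ds<0$. The weight varies by a bounded factor on $I$, so the first assertion of Lemma~\ref{lem:local} gives
\[
\psi(t)\le-c_0M
\]
with a fixed $c_0>0$. We claim that, with $u=|s-t|/|I|$,
\begin{equation}\label{eq:growth}
|\psi(s)-\psi(t)|\le CMu\,\ee^{C\sqrt u}\qquad(s\ge0).
\end{equation}
For $u\le1$ this follows from the derivative bound in Lemma~\ref{lem:local}. For $u>1$ it suffices to show $|\psi(s)|\le CM\ee^{C\sqrt u}$. Write $\psi=\psi_0+\psi_1$, where $\psi_0$ has purely imaginary exponents and $|\psi_1(s)|\le C\ee^{-\delta s}$ with a fixed $\delta>0$.

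Suppose first that $t\le2\sqrt n/\delta$. For $0\le s\le t$, \eqref{eq:cell} gives $(t-s)^2\le t\cdot ut/n\le4u/\delta^2$. Lemma~\ref{lem:local}, applied to $\psi$, then gives the required bound.

Suppose next that $t>2\sqrt n/\delta$. For $s\ge t/2$, and in particular on $I$, we have $|\psi_1(s)|\le C\ee^{-\sqrt n}\le CM$. For $s<t/2$ we have $u\ge n/2$, so $|\psi_1(s)|\le C\le CM\ee^{\sqrt{2u}}$. Finally $\max_I|\psi_0|\le CM$, so Lemma~\ref{lem:local} with $\Lambda=0$ gives $|\psi_0(s)|\le CM(1+u)^d$. This proves \eqref{eq:growth}.

Let $N=K_1n$, with an integer $K_1\ge6\gamma$, and put $g(s)=\ee^{\gamma s}\kappa_N(s/t)$. Since $t\le n$, Lemma~\ref{lem:pulse} shows that $g\in\cE_{6N}$ and $0\le g(s)\le4^N\ee^{-Ns/(2t)}$. In terms of $z=N|s/t-1|$ we have $u\le2z/K_1$, by \eqref{eq:cell}. Lemma~\ref{lem:pulse} and \eqref{eq:growth} now give
\[
\la g,\ph_\ge\ra=\int_0^\infty\psi(s)\kappa_N(s/t)\,ds
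\le\frac{Mt}N\Bigl(-\frac{c_0}4+\frac C{K_1}\int_0^\infty z\,\ee^{C\sqrt{z/K_1}-c\sqrt z}\,dz\Bigr).
\]
Fix $K_1$ so large that the bracket is at most $-c_0/8$. Then $\la g,\ph_\ge\ra\le-c_0\ee^{-\sqrt n}t/(8N)$. On the other hand, Lemma~\ref{lem:left} gives
\[
|\la g,\ph_<\ra|\le C\ee^{-cK_2n}\,4^{K_1n}\,t/N\le C\ee^{-n}\,t/N
\]
if $K_2\ge6K_1$ is large enough. Thus $\la g,\ph\ra<0$ for all large $n$, uniformly in $I$ and $\ph$. This contradicts $\ph\in\cC_{K_2n}$.
\end{Proof}

\noindent{\bf Completion of the proof of Theorem~\ref{thm:main}.}
Let $\gamma<\infty$, let $n$ be large, and put $N=K_2n$. By Lemma~\ref{lem:left} and Proposition~\ref{prop:upper}, every $\ph\in\cC_N$ with $\|\ph\|_1=1$ is within $C\ee^{-\sqrt n}$ of $\cG_n$. By \eqref{eq:norm} and \eqref{eq:least}, such a $\ph$ satisfies $\la1,\ph\ra\ge1/4$ and $b_{D_n}(\ph)\ge-C\ee^{-\sqrt n}$. So for $L=D_n+K_3\ee^{-\sqrt n}$, with a suitable constant $K_3$,
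\begin{equation}\label{eq:strict}
b_L>0\quad\text{on }\cC_N\setminus\{0\}.
\end{equation}
If $\gamma=\infty$, then \eqref{eq:strict} holds vacuously with $L=L_0$ and a fixed $N$.

The cone $\cC_N$ is closed and finite-dimensional. For small $\eps>0$, the functional
\[
b^\eps(\ph)=\la(L+v)\ee^{-\eps t}+\sigma e_0,\ \ph\ra
\]
is therefore also positive on $\cC_N\setminus\{0\}$. It follows that $b^\eps$ lies in the convex cone generated by the functionals $\la g,\cdot\ra$ on $\cU$, with $0\le g\in\cE_N$. Indeed, otherwise a separating hyperplane would give a nonzero $\ph\in\cC_N$ with $b^\eps(\ph)\le0$. By Carath\'eodory's theorem $d$ generators suffice, so $b^\eps=\la g,\cdot\ra$ with $0\le g\in\cE_{dN}$. Define
\[
e=\sigma\bigl(g-(L+v)\ee^{-\eps t}\bigr).
\]
This signal tends to zero, is feasible, and has order at most $dN+C$. Also
\[
L+v+\sigma e=g+(L+v)(1-\ee^{-\eps t})\ge0,
\]
so $\tilde f(e)\le L$ by \eqref{eq:level}. Lemma~\ref{lem:reduce} now gives the second inequality of the theorem, and the statement for $\gamma=\infty$. Since $D_n\to D_\infty$, the two inequalities imply $J=D_\infty$.\hfill$\Box$

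\subsection{Rates for Overshoot/Undershoot Minimization}

Let $\gamma<\infty$, and call a point of $Z$ {\em critical\/} if its real part is $\gamma$. The imaginary parts of the critical points generate an additive group. Let $r$ be its rank and let $\omega\in\R^r$ list a basis. We call $\omega$ {\em Diophantine\/} if
\begin{equation}\label{eq:dio}
\inf_{0\ne k\in\Z^r}|k|^{r-1+\eps}\,|k\cdot\omega|>0\qquad\text{for every }\eps>0 .
\end{equation}
Almost every vector has this property. By Schmidt's theorem \cite{Sch}, so does every vector of real algebraic numbers that are linearly independent over $\mathbb Q$. Hence \eqref{eq:dio} holds whenever $P$ and $\hat w$ have algebraic coefficients.

\begin{thm}\label{thm:rates}
Assume the hypotheses of Theorem~\ref{thm:main}, with $\gamma<\infty$.
\begin{enumerate}
\item[\rm(i)] If $r=0$ and $\gamma$ is simple, then $J_n-J=O(n^{-2})$.
\item[\rm(ii)] If $r=0$ and $\gamma$ is repeated, then $J_n-J=O(n^{-1})$.
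\item[\rm(iii)] If $r=1$ and the critical points are simple, then $J_n-J=O((\log n/n)^2)$.
\item[\rm(iv)] If $r\ge2$, the critical points are simple and $\omega$ is Diophantine, then $J_n-J=O(n^{-2/r+\eps})$ for every $\eps>0$.
\end{enumerate}
\end{thm}

\begin{Proof}
By Theorem~\ref{thm:main} and the monotonicity of $J_n$, it suffices to prove these bounds for $D_n-J$. Let $\ph\in\cG_n$ with $\la1,\ph\ra=1$. Its coefficients are bounded, by \eqref{eq:norm}. Put $\psi=\ee^{\gamma t}\ph$, and let $\mu$ be the multiplicity of $\gamma$. Suppose we have shown that
\begin{equation}\label{eq:almost}
\psi(t)\ge-\Delta\,(1+t^{\mu-1})\qquad(t\ge0).
\end{equation}
Then $\ph+\Delta(1+t^{\mu-1})\ee^{-\gamma t}\in\cG_\infty$, so $b_J(\ph)\ge-C\Delta$. If $\Delta$ is independent of $\ph$, it follows that $D_n\le J+C\Delta$.

Each cell contains a point where $\psi\ge0$. Given $0<t\le n-1$, take such points in the two cells adjacent to the cell of $t$, and interpolate linearly. This gives
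\begin{equation}\label{eq:interp}
\psi(t)\ge-C(t/n)^2\max\{|\psi''(s)|\mid s\ge0,\ |s-t|\le2\}.
\end{equation}

If $r=0$, then $\psi$ is a polynomial of degree less than $\mu$ plus exponentially decaying terms. So \eqref{eq:interp} gives \eqref{eq:almost} on $[0,n-1]$ with $\Delta=Cn^{-2}$. On $[n-1,\infty)$ the ratio $\psi(t)/t^{\mu-1}$ varies by $O(1/n)$, and by $O(\ee^{-cn})$ if $\mu=1$. This proves (i) and (ii).

In the other cases $\psi(t)=Q(t\omega)+O(\ee^{-\delta t})$ for a fixed $\delta>0$. Here $Q$ is a trigonometric polynomial on the torus $(\R/2\pi\Z)^r$, of fixed degree and with bounded coefficients. Let $2T\le n-1$, and suppose that the orbit $\{t\omega\mid T\le t\le2T\}$ comes within $\eta$ of every point of the torus. By \eqref{eq:interp}, $\psi\ge-C(T/n)^2$ on $[0,2T]$. The gradient of $Q$ vanishes at a minimum point, so comparison with a nearby point of the orbit gives
\[
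\min Q\ge-C\bigl((T/n)^2+\ee^{-\delta T}+\eta^2\bigr).
\]
Using this for $t\ge T$, we obtain \eqref{eq:almost} with $\Delta=C((T/n)^2+\ee^{-\delta T}+\eta^2)$. For $r=1$ take $T=(2/\delta)\log n$ and $\eta=0$, which proves (iii).

For (iv), let $0<\eps<1$, and take $\eta=n^{-1/r}$ and $T=\eta^{-(r-1)-\eps}$. It remains to check the density of the orbit, which we do by the usual Fourier argument (compare \cite{BGW}). Take a smooth bump of mean one supported in a given $\eta$-ball of the torus. Average it along the orbit against a smooth probability density on $[T,2T]$. If both are rescalings of fixed functions, the Fourier mode $k\ne0$ contributes
\[
O_A\bigl((1+\eta|k|)^{-A}(1+T|k\cdot\omega|)^{-A}\bigr)\qquad\text{for every }A .
\]
For small $\eps'>0$ and $|k|\le\eta^{-1-\eps'}$, condition \eqref{eq:dio} gives $T|k\cdot\omega|\ge c\eta^{-\eps/2}$. These modes therefore contribute $o(1)$ in total, and so do the remaining ones, by the first factor. The average tends to one, uniformly in the ball. Hence the orbit meets every such ball when $n$ is large.
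\end{Proof}

\subsection{Analytical Results for a Step Input}

We now show that each case of Theorem~\ref{thm:rates} is attained, and that some arithmetic condition is needed in (iv). Each plant below is specified by the complete list of its poles and zeros in $\re s\ge0$. Its remaining factors are arbitrary.

\begin{thm}\label{thm:examples}
Let $w$ be the unit step and let $f$ be overshoot.
\begin{enumerate}
\item[\rm(i)] For a pole at $1$ and zeros at $2$ and $3$, we have $J=3$ and $J_n-J\asymp n^{-2}$.
\item[\rm(ii)] For a double pole at $1$ and a zero at $2$, we have $J=1$ and $J_n-J\asymp n^{-1}$.
\item[\rm(iii)] Take a pole at $3/2$ and zeros at $1$, $2$ and $1\pm iy_k$, $1\le k\le r$, where the $y_k>0$ are linearly independent over $\mathbb Q$. Then $J=3$. If $r=1$, then $J_n-J\asymp(\log n/n)^2$. If $r\ge2$, then $J_n-J=n^{-2/r+o(1)}$ for almost every $y$.
\item[\rm(iv)] Let $\eps_n$ be any positive sequence tending to zero. In {\rm(iii)} with $r=2$, there is a residual set of $y\in(0,\infty)^2$ for which $J_n-J\ge\eps_n$ for infinitely many $n$.
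\end{enumerate}
\end{thm}

\begin{remark}\rm
In (iv) one may take the sixth-order plant
\[
P(s)=\frac{(s-1)(s-2)\bigl((s-1)^2+y_1^2\bigr)\bigl((s-1)^2+y_2^2\bigr)}{(s-3/2)(s+1)^5},
\]
which satisfies all the assumptions of \cite{WH}. The value $J=3$ is thus no guide to the order needed to come near it.
\end{remark}

\begin{Proof}
These plants have no zero at the origin, so admissible controllers exist. We have $L_0=0$. Extending $b_L$ complex-linearly, $b_L(\ee^{-\lambda t})$ equals $(L+1)/\lambda$ at a zero and $L/\lambda$ at a pole. The upper bounds all follow from Theorem~\ref{thm:rates}.

For the rest we use the following test. Suppose that $L\ge0$, that $b_L\ge0$ on $\cG_\infty$, and that $b_L(\ph)=0$ for some nonzero $\ph\in\cG_\infty$. Then $J=L$, by \eqref{eq:least}. Suppose also that $\chi\in\cG_\infty$, that $b_J(\chi)>0$, and that $\int_I\ph\ge\eta_n\int_I\chi$ for every $n$-cell, with $\eta_n\ge0$. Then $\ph-\eta_n\chi\in\cG_n$, so for large $n$
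\[
(D_n-J)\la1,\ph\ra=b_{D_n}(\ph)\ge\eta_nb_{D_n}(\chi)\ge\eta_nb_J(\chi).
\]
By Theorem~\ref{thm:main},
\begin{equation}\label{eq:test}
J_n-J\ge c\,\eta_{Kn}.
\end{equation}

(i) Checking on the basis shows that $b_3(\ph)=\frac92\ph(\log\frac32)$ for all $\ph\in\cU$. Take $\ph=\ee^{-t}(\ee^{-t}-\frac23)^2$ and $\chi=\ee^{-t}$. The cells near $\log\frac32$ have length $\asymp1/n$, so we may take $\eta_n=cn^{-2}$.

(ii) Here $b_L(t\ee^{-t})=L$. Hence $b_1(\ph)$ is $\ph(0)$ plus the coefficient of $t\ee^{-t}$ in $\ph$, and both terms are nonnegative on $\cG_\infty$. Take $\ph=\ee^{-t}-\ee^{-2t}$ and $\chi=t\ee^{-t}$. Since $1-\ee^{-t}\ge t/(1+t)$, we may take $\eta_n=1/(n+1)$.

(iii) Every $\ph\in\cU$ has the form $\ee^{-t}Q(ty)+a\ee^{-3t/2}+a'\ee^{-2t}$, where $Q$ is a trigonometric polynomial on the torus. Put $\vartheta_k=2\arctan y_k$. The identity $4/(1+iy_k)=2+2\ee^{-i\vartheta_k}$ gives
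\[
b_3(\ph)=2\ph(0)+2Q(\vartheta).
\]
If $\ph\ge0$ then $Q\ge0$, by Kronecker's theorem. So $b_3\ge0$ on $\cG_\infty$. Put $q(t)=\sum_k(1-\cos(y_kt-\vartheta_k))$ and
\[
\ph=\ee^{-t}q(t)-q(0)\ee^{-2t}+A(\ee^{-3t/2}-\ee^{-2t}),\qquad\chi=\ee^{-t}-\ee^{-2t}.
\]
Then $b_3(\ph)=0$ and $b_3(\chi)=2$. Moreover
\[
\ee^t(\ph-q\chi)=\ee^{-t}\bigl(q(t)-q(0)\bigr)+A\ee^{-t/2}(1-\ee^{-t/2}).
\]
Since $|q(t)-q(0)|\le C(1-\ee^{-t})$, a large constant $A$ gives $\ph\ge(q+\ee^{-t/2})\chi$. In particular $J=3$.

On a cell $I$ the function $\chi$ varies by a bounded factor, and the mean of $q$ is at least $c|I|^2$. By \eqref{eq:cell} we may therefore take
\begin{equation}\label{eq:eta}
\eta_n=c\min_{0\le t\le n}\bigl(q(t)+\ee^{-t/2}+(t/n)^2\bigr).
\end{equation}
Splitting at $t=\log n$ shows that $\eta_n\ge c(\log n/n)^2$, which settles $r=1$.

Let $r\ge2$, restrict $y$ to a bounded cube, and put $h=T^{-1/(r-1)-\eps}$. For $t\ge4$ the derivative of $y_kt-2\arctan y_k$ with respect to $y_k$ lies in $[t/2,t]$. Hence, for fixed $t$, the set of $y$ with $q(t)\le Ch^2$ has measure $O(h^r)$. Using an $h$-net of $[T,2T]$, the set of $y$ with $\min_{[T,2T]}q\le h^2$ has measure $O(Th^{r-1})=O(T^{-\eps})$. Apply the Borel--Cantelli lemma with $T=2^j$. For almost every $y$, and each $\eps>0$, we obtain $q(t)\ge t^{-2/(r-1)-2\eps}$ for all large $t$. Splitting \eqref{eq:eta} at $t=n^{1-1/r}$ now gives $\eta_n\ge cn^{-2/r-2\eps}$.

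(iv) Let $O_m$ be the set of $y\in(0,\infty)^2$ such that $\min_{[0,n^2]}q>\sqrt{\eps_n}$ for some $n\ge m$. It is open, and it contains every $y$ for which $\inf q>0$.

Consider $y=(js,ks)$, with $s>0$ and distinct positive integers $j,k$. Then $q$ is periodic, and it can vanish only if $k\vartheta_1-j\vartheta_2\in2\pi\Z$. The function $k\arctan(js)-j\arctan(ks)$ is strictly monotone in $s$, so this happens for only countably many $s$. Hence each $O_m$ is dense.

By Baire's theorem, the rationally independent $y$ in $\bigcap_mO_m$ form a residual set. For such $y$, \eqref{eq:test} and \eqref{eq:eta} give $J_n-J\ge c\sqrt{\eps_n}\ge\eps_n$ for infinitely many $n$.
\end{Proof}

\subsection{Maximum Amplitude and Fluctuation}

The slow rates above arise because a one-sided measure permits very large errors at late times. A two-sided measure excludes this.

\begin{thm}\label{thm:two}
Let $P$ and $w$ be as in Section~\ref{sec:feasible}, and let $f$ be maximum amplitude or fluctuation. Then $J_n-J=O(n^{-2})$.

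Suppose further that $J>0$, and that some $\ph\in\cU$ with a simple zero in $(0,\infty)$ satisfies $\|\ph\|_1=1$, $\la e_0,\ph\ra=J$ and, for fluctuation, $\la1,\ph\ra=0$. Then $J_n-J\asymp n^{-2}$.
\end{thm}

The second part applies to both measures for $P=(s-2)/(s-1)$ and a step. There $J=2$ by \cite[Proposition 4.6]{WH}, and we may take $\ph=4\ee^{-2t}-2\ee^{-t}$.

\medskip
\begin{Proof}
Take an admissible error $e$ with $\tilde f(e)\le J+n^{-2}$. Its supremum norm is bounded independently of $n$. Substitute $\ee^{-\beta t}=\cos^2(\theta/2)$, where $0<2\beta<\re\lambda$ for all $\lambda\in Z$. For $\ph\in\cU$ we get
\[
\la e,\ph\ra=\frac12\int_{-\pi}^\pi E\Phi\,d\theta,\qquad E(\theta)=e(t),\quad\Phi(\theta)=\ph(t)\,|\tan(\theta/2)|/\beta .
\]
By the choice of $\beta$, the periodic function $\Phi$ is $C^2$ apart from a corner at $\theta=0$. Hence $\|\Phi(\cdot+h)+\Phi(\cdot-h)-2\Phi\|_1\le Ch^2\|\ph\|_1$.

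Let $k_n$ be Jackson's kernel: an even nonnegative trigonometric polynomial of degree at most $n$, with integral one and second moment $O(n^{-2})$. Then $\|k_n*\Phi-\Phi\|_1\le Cn^{-2}\|\ph\|_1$. Also $k_n*E$ is a polynomial of degree at most $n$ in $\ee^{-\beta t}$, with values in $[\inf e,\sup e]$. Multiplying it by $\ee^{-t/n^2}$ gives $e_1\in\cE_{n+1}$ with
\[
\tilde f(e_1)\le\tilde f(e),\qquad|\la e_1-e,\ph\ra|\le Cn^{-2}\|\ph\|_1\quad(\ph\in\cU).
\]
The pairing is an inner product on $\cU$. We can therefore restore feasibility by adding to $e_1$ an element of $\cU$ of supremum norm $O(n^{-2})$. Thus $\tilde J_{n+1+d}\le J+Cn^{-2}$, and Lemma~\ref{lem:reduce} gives the first assertion.

For the second, let $t_*$ be the simple zero. Let $e\in\cE_n$ be feasible, with $\tilde f(e)=L=J+\eps$. Write $e=a+Lu$, where $|u|\le1$ and $a$ is a constant, equal to zero for maximum amplitude. Then
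\[
\int_0^\infty|\ph|\,|\sgn\ph-u|=1-J/L\le\eps/J .
\]
In particular $\eps>0$. On a fixed interval $|t-t_*|\le3\delta$ in $\R_+$ we have $|\ph|\ge c|t-t_*|$. Splitting at distance $\sqrt\eps$ from $t_*$ shows that the integral of $|\sgn\ph-u|$ over this interval is at most $A\sqrt\eps$, for a constant $A$. Put $h=4A\sqrt\eps$. We may assume $h\le\delta$, since otherwise $\eps\ge c$.

The function $F(t)=u(t+h)-u(t)$ has order at most $n$. On $|t-t_*|\le2\delta$ it is within $h/2$, in $L^1$, of $\pm2$ times the indicator of $(t_*-h,t_*)$. So $|F|\ge1$ somewhere in $(t_*-h,t_*)$, while $\int_{t_*-2\delta}^{t_*+2\delta}F^2\le5h$. Proposition~\ref{prop:known}(b) gives $1\le5nh/\delta$, that is, $\eps\ge cn^{-2}$. Lemma~\ref{lem:reduce} completes the proof.
\end{Proof}

\section{Conclusions}

For overshoot, undershoot and positive error, a bound $n$ on controller order acts on the dual problem as a relative time resolution $1/n$ together with a horizon $n$. This description is accurate up to a constant factor in the order and an error $O(\ee^{-\sqrt n})$. It shows that the order needed to approach a fundamental limit can depend on multiplicities and on arithmetic relations among the poles and zeros. We have not estimated the constant $K$, and the theorem does not resolve gaps smaller than its error term. Additional hard time-domain constraints, which \cite{WH} allows at unrestricted order, have not been treated.

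\section{Appendix A: Proof of Lemma~\ref{lem:key}}

Normalise $\|F\|_1=1$. Let $R=\hat F$, with poles $-a_j$, and let $\tau$ be as in Proposition~\ref{prop:known}. Then $|R'(i\omega)|\le\tau(\omega)$ and $\int\tau\le2\pi N$. For an integer $m$ put $\tau_m=\max_{|\omega-m|\le1}\tau$. Since $\re a_j\ge\rho$, the function $\tau$ varies by a factor at most $(1+2/\rho)^2$ on any interval of length two. Hence
\begin{equation}\label{eq:sumtau}
\sum_m\tau_m\le CN .
\end{equation}

We first continue the bound on $R'$ to the left of the axis. Put $B(s)=\prod_j(s+a_j)/(s-\bar a_j)$. The function $R'B^2$ is bounded and analytic in $\re s\le0$, and its modulus on the axis is at most $\tau$. At $s=-x+i\omega$, with $0\le x\le\rho/2$, it is therefore bounded by the Poisson integral of $\tau$:
\[
|R'(s)B(s)^2|\le\sum_j\frac{2(\re a_j+x)}{|i\omega+a_j+x|^2}\le2\tau(\omega).
\]
Also $|s+a_j|\ge|i\omega+a_j|/2$, so
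\[
|B(s)|^{-2}=\prod_j\Bigl(1+\frac{4x\re a_j}{|s+a_j|^2}\Bigr)\le\ee^{8x\tau(\omega)}.
\]
Together these give
\begin{equation}\label{eq:cont}
|R'(-x+i\omega)|\le2\tau(\omega)\,\ee^{8x\tau(\omega)}\qquad(0\le x\le\rho/2).
\end{equation}

Put $G(t)=tF(t)$ for $t\ge0$ and $G(t)=0$ for $t<0$. Its Fourier transform is $-R'(i\omega)$, so $|G|\le N$. This bounds the term $j=0$ of the lemma. Choose a smooth $\zeta$, supported in $(-1,1)$, with $\sum_m\zeta(\omega-m)=1$. Then $G=\sum_mG_m$, where
\[
G_m(t)=-\frac1{2\pi}\int\zeta(\omega-m)R'(i\omega)\ee^{i\omega t}d\omega .
\]
By \eqref{eq:sumtau} it suffices to show that $\sum_{j\ge1}\max_{[j,j+1]}|G_m|\le C\tau_m$.

{\em Terms with $1\le j\le16\tau_m$.} We have $G_m=G*(\ee^{imt}k)$ for a fixed Schwartz function $k$. For $t\in[j,j+1]$, the inequality $s\le t+|t-s|$ gives
\[
|G_m(t)|\le\int_0^\infty s|F(s)|\,|k(t-s)|\,ds\le Cj\int_0^\infty\frac{|F(s)|\,ds}{(1+|j-s|)^2}.
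\]
These terms sum to at most $C\tau_m$.

{\em Terms with $j>16\tau_m$.} Here $t\ge\max(1,16\tau_m)$. We move the contour by the standard device of an almost analytic extension. Put $W(x,\omega)=R'(-x+i\omega)\ee^{(-x+i\omega)t}$ and
\[
V(x)=\int\bigl(\zeta(\omega-m)+ix\zeta'(\omega-m)\bigr)W(x,\omega)\,d\omega .
\]
Since $\partial_xW=i\partial_\omega W$, integration by parts gives $V'(x)=x\int\zeta''(\omega-m)W\,d\omega$. By \eqref{eq:cont}, $|W|\le2\tau_m\ee^{-xt/2}$ on the range of integration. Therefore
\[
2\pi|G_m(t)|=|V(0)|\le C\tau_m\Bigl(\ee^{-\rho t/4}+\int_0^{\rho/2}x\ee^{-xt/2}dx\Bigr)\le C\tau_mt^{-2}.
\]
These terms also sum to at most $C\tau_m$.\hfill$\Box$

\section{Appendix B: Proofs of Lemmas~\ref{lem:pulse} and \ref{lem:local}}

For Lemma~\ref{lem:pulse}, put $m_j=\lceil N/j^2\rceil$ and define
\[
p(y)=\prod_{1\le j\le\sqrt N}\Bigl(\frac{\sin m_j\theta}{m_j\sin\theta}\Bigr)^2,\qquad y=\sin\theta .
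\]
This is a polynomial in $y$ of degree $\sum2(m_j-1)\le4N$, with $0\le p\le1$ on $[-1,1]$. Each factor with $j^2\le N|y|/\ee$ is at most $\ee^{-2}$. Hence $p(y)\le\ee^{2-\sqrt{N|y|}}$. In the other direction,
\[
\Bigl(\frac{\sin m\theta}{m\sin\theta}\Bigr)^2=1-\frac2{m^2}\sum_{k,l=1}^m\sin^2\bigl((k-l)\theta\bigr)\ge1-\frac{m^2y^2}3 .
\]
Since $m_j\le2N/j^2$, we get $p(y)\ge1-2N^2y^2\ge1/2$ for $|y|\le1/(2N)$.

With $x=2^{-\xi}$ and $y=x-\frac12$, set
\[
\kappa_N(\xi)=\bigl(4x(1-x)\bigr)^Np(y)=(1-4y^2)^Np(y).
\]
This has the required form, and $0\le\kappa_N\le(4x)^N$. The lower bound near $\xi=1$ follows from $|y|\le|\xi-1|$. For $0\le\xi\le2$ the decay estimate follows from $|y|\ge|\xi-1|/4$. For $\xi\ge2$ it follows from $4x(1-x)\le\min(3/4,\,4\cdot2^{-\xi})\le\ee^{-c\xi}$.

For Lemma~\ref{lem:local}, let $\lambda_1,\dots,\lambda_d$ be the characteristic roots. Put
\[
z_1(\xi)=\psi(t+|I|\xi),\qquad z_{k+1}=z_k'-|I|\lambda_kz_k\quad(1\le k\le d),
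\]
so that $z_{d+1}=0$. This triangular system depends continuously on $|I|\in[0,1]$. Consider three norms on its solutions: the norm of $(z_1(0),\dots,z_d(0))$, and the supremum and $L^1$ norms of $z_1$ on a unit interval containing $0$. By compactness they are uniformly equivalent. This gives the first assertion, and also $|z_k(0)|\le CM$. Solving successively for $z_d,\dots,z_1$ by variation of constants gives
\[
|z_k(\xi)|\le CM(1+|\xi|)^{d-k}\,\ee^{\Lambda|I|(-\xi)_+},
\]
which implies the second assertion.\hfill$\Box$

\section{Appendix C: Proof of Lemma~\ref{lem:reduce}}

By the Youla parametrisation \cite{Vid}, the sensitivities of proper stabilising controllers are the functions $S\in S_0+XY\cS$ with $S(\infty)\ne0$. Hence a decaying exponential polynomial $e$ is an admissible error exactly when
\begin{enumerate}
\item[(a)] $\hat e-\hat e_0$ vanishes, with multiplicity, at every zero of $H$ in $\re s\ge0$ and at infinity; and
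\item[(b)] $(\hat e/\hat w)(\infty)\ne0$.
\end{enumerate}
The controller is then $(\hat w/\hat e-1)/P$. Its order differs from that of $e$ by at most the sum of the degrees of $P$ and $\hat w$. An admissible error is feasible and satisfies $\tilde f(e)=f(e)$, which gives $\tilde J_{n+n_0}\le J_n$.

Conversely, let $e\in\cE_n$ be feasible and put $h=e-e_0$. Condition (a) already holds in $\re s>0$. We modify $h$ in three steps. Each preserves the zeros already obtained and adds a bounded amount to the order.

First, for each imaginary zero $i\omega$ of $H$, with multiplicity, multiply $\hat h$ by
\[
\frac{s-i\omega}{s-i\omega+\eps}=1-\frac\eps{s-i\omega+\eps}.
\]
Each factor changes $h$ by at most $\eps\|h\|_1$ in the supremum norm, and at most doubles $\|h\|_1$. The product of the factors is real. For small $\eps$, the value $\tilde f(e_0+h)$ thus changes as little as we please.

Second, if $\nu\ge2$, multiply the new $\hat h$ by $(a/(s+a))^{\nu-1}$. This convolves $h$ with a probability density that concentrates at $0$ as $a\to\infty$. Let $\pi_a$ be its distribution function. By the uniform continuity of $h$, the new error is
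\[
\pi_a\,(e_0+h)+(1-\pi_a)\,e_0+o(1),
\]
uniformly on $\R_+$. Since $e_0(0)=w(0)=\alpha$, both $(1-\pi_a)(e_0-\alpha)$ and $(1-\pi_a)(e_0-w)$ tend uniformly to zero. For each of the five measures, the new error therefore has cost at most $\tilde f(e_0+h)+o(1)$. If $\nu=1$, then $\tilde f=f$ and this step is omitted. Condition (a) now holds in full.

Third, multiply $h$ by $1-\eta$. The value in (b) is affine in $\eta$, and at $\eta=1$ it equals $S_0(\infty)\ne0$. So (b) holds for all small $\eta>0$.

We have produced admissible errors of order at most $n+C$ whose cost exceeds $\tilde f(e)$ by as little as we please. Hence $J_{n+n_0}\le\tilde J_n$.\hfill$\Box$

\end{document}
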